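# Exact Prompt-Length Thresholds for In-Context Learning from Co-occurrence under the Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can complete word analogies in context even if its training text contains nothing like an analogy prompt. Wibisono and Wang (2024) proved this for the continuous bag of words (CBOW) model, assuming a squared loss, uniform word frequencies, infinite data, and exactly one related word pair per sentence. Under the cross-entropy loss that defines CBOW, their experiments on the same data gave zero accuracy. We determine the prompt-length threshold under the cross-entropy loss with small weight decay. The result allows a variable number of pairs per sentence, arbitrary frequencies, and finite corpora. For training sentences of length $S$, if some sentences contain no pair, a prompt with $\ell$ examples is answered correctly if and only if $\ell\le S-2$. If every sentence contains exactly one pair, it is answered correctly if and only if $\ell=0$. We also solve the squared-loss problem for every symmetric distribution of sentences with distinct words, including sentences with broken pairs. This extends the earlier theorem and corrects a term in its threshold.

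## 1 Introduction

In-context learning (ICL) lets a trained language model respond to examples in its prompt while its weights stay fixed [2]. After reading *Kenya Nairobi, Peru Lima, Norway*, for example, the model should produce *Oslo*. Ordinary text seldom lists facts this way, but it does mention Norway and Oslo together.

Wibisono and Wang [20] showed that such co-occurrence can suffice. Their Theorem 1 says that CBOW [13], which has no attention or word order, completes analogy prompts up to an explicit length. The proof replaces the cross-entropy loss by a squared loss, and this substitution matters. With cross-entropy, their experiments fail on the distribution covered by the theorem and succeed when the number of pairs varies between sentences. They attribute the failure to the loss function and leave both observations unproved.

**This work.** We analyze CBOW with the softmax, the cross-entropy loss, and both embedding matrices trained under weight decay.

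Our first result is an explicit threshold $T$. When the weight decay is small, every global minimizer answers all prompts shorter than $T$ correctly and all longer prompts incorrectly. The threshold does not depend on frequencies. It is determined by the sentence length, the vocabulary sizes, and the smallest and largest numbers of pairs in a sentence.

Our second result concerns the squared loss. Here the threshold does depend on frequencies, through four statistics of the sentence distribution.

**Summary of contributions.** We (1) determine the ICL threshold under the *cross-entropy loss*, (2) show that the same threshold holds for *finite corpora* and for the limits of *gradient flow*, and (3) extend and correct the squared-loss theorem of [20], allowing *any number of complete or broken pairs*.

**Related work.** The closest result, and to our knowledge the only earlier threshold for this task, is Theorem 1 of [20]. Vanishing regularization is known to select margin maximizers [15], and Zhao et al. [21] derived a nuclear-norm margin problem for language models with unconstrained context embeddings. We use that principle. *Our contribution is to find all solutions of the margin problem for CBOW and evaluate them on prompts outside the training distribution.* Appendix A gives further comparisons and credits.

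## 2 Cross-entropy training has an exact prompt-length threshold

The vocabulary consists of the pair words $P=\{c_1,d_1,\dots,c_K,d_K\}$ and the nuisance words $R=\{r_1,\dots,r_L\}$. Its size is $W=2K+L$, and $\bar w$ denotes the partner of $w\in P$. A sentence is a set of $S$ distinct words, identified with its indicator vector $s\in\{0,1\}^W$. As in [20], we assume $K,L\ge S$.

Let $\Omega_N$ be the set of sentences with $N$ complete pairs and $S-2N$ nuisance words. Let $\mathcal N$ be the set of pair counts that occur in training, and put
$$m=S-1,\qquad a=2\min\mathcal N,\qquad b=2\max\mathcal N .$$
In this section we assume $2\le b\le S-2$. Thus some sentences contain a pair, and all contain at least two nuisance words.

**Training data.** The training distribution $\mu$ is supported on $\bigcup_{N\in\mathcal N}\Omega_N$ and may be empirical. Write $\mathcal D_N=\Omega_N\cap\operatorname{supp}\mu$.

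We call $\mu$ *representative* if, for each $N\in\mathcal N$, the set $\mathcal D_N$ is nonempty and has the following property. Every polynomial in $s$ of degree at most two that has uniform mean zero on $\Omega_N$, and is not identically zero there, takes a negative value on $\mathcal D_N$.

Every distribution with full support is representative, however uneven its probabilities. Section 2.2 shows that random corpora of polynomial size are representative too.

**Model.** CBOW has center and context embeddings $U,V\in\mathbb R^{d_E\times W}$. Set $A=U^\top V/m$. When $y$ is masked in $s$, its margin over a word $w$ is
$$\Delta_A(s,y,w)=(e_y-e_w)^\top A(s-e_y).$$
The training objective is
$$\mathcal L(A)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),\qquad
\mathcal L(A)=\sum_s\mu(s)\sum_{y\in s}\log\sum_w e^{-\Delta_A(s,y,w)}. \tag{1}$$
The loss $\mathcal L$ alone has no minimizer, so we study small $\lambda>0$.

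A prompt with $\ell$ examples is $c_{i_1}d_{i_1}\cdots c_{i_\ell}d_{i_\ell}c_{i_{\ell+1}}$, with distinct indices. If $x$ is its indicator vector, the model is *correct* when $d_{i_{\ell+1}}$ is the unique largest coordinate of $Ax$.

**Roadmap of Section 2.** Section 2.1 gives the threshold. Section 2.2 treats sampling and optimization. Section 2.3 compares the theory with published experiments.

### 2.1 In-context learning with a fixed or variable number of pairs

Define
$$\alpha(t)=2+(b-a-1)t,\qquad u(t)=\frac{1+(m-a)t}{m},\qquad v(t)=\frac{1-at}{m},$$
and
$$h(t)=2K\alpha(t)+\nu\big(2Ku(t),\,Lv(t)-1\big),\qquad \nu(p,q)=\sqrt{\frac{Lp^2+2Kq^2}{2K+L}} .$$
The function $h$ is strictly convex. Let $t^*$ be its minimizer on $[0,1]$, and set
$$T=\alpha(t^*)/u(t^*).$$

**Theorem 1 (ICL under the cross-entropy loss).** *Let $\mu$ be representative. Suppose that $d_E\ge K+L$, or that $|\mathcal N|\ge2$ and $d_E\ge L+16\log K$. There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$, every global minimizer of (1), and every prompt with $\ell$ examples,*

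- *the model is correct if $2\ell+1<T$;*
- *the model predicts a nuisance word if $2\ell+1>T$.*

*The threshold has the following properties.*

*(a) In all cases, $1<T\le2(S-1)$.*

*(b) If $|\mathcal N|\ge2$ and $L\min\mathcal N\le KS$, then $T=2(S-1)$. The model is then correct if and only if $\ell\le S-2$. This holds for all $K,L$ when $0\in\mathcal N$.*

*(c) If $\mathcal N=\{N\}$ and $LN\le KS$, then $T=(S-1)/(S-2N)$.*

*(d) If $\mathcal N=\{1\}$, then $T<3$ for all $K,L$. The model is then correct if and only if $\ell=0$.*

The proof is in Appendix B. In units of the training margin, the query adds $\alpha(t^*)$ to the score of its partner, while every prompt word adds $u(t^*)$ to the score of every nuisance word. The two totals meet at length $T$.

Suppose every sentence has one pair. The number of pair words in the context then reveals the type of the missing word: one indicates a partner, and two indicate a nuisance word. Weight decay favors using this count. A prompt with even one example has three pair words, so it strongly indicates a nuisance word.

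When the pair count varies, no linear function of the count separates the two types. In case (b), every context word contributes $1/(S-1)$ to the nuisance score, and the partner receives $2$. ICL then persists up to twice the training context length.

### 2.2 In-context learning from finite corpora and gradient flow

Theorem 1 needs only a small fraction of the possible sentences.

**Proposition 2 (Finite corpora).** *Let $\mu_0$ be a distribution on $\bigcup_{N\in\mathcal N}\Omega_N$ with $\mu_0(s)\ge\eta/|\Omega_N|>0$ for all $N\in\mathcal N$ and $s\in\Omega_N$. Let $0<\delta<1$, and draw*
$$n\ge \frac2\eta\,\big\lceil128\,SW^2\log W\big\rceil\,\big\lceil\log_2(S/\delta)\big\rceil$$
*independent sentences from $\mu_0$. Their empirical distribution is representative with probability at least $1-\delta$.*

The proof is in Appendix C. On this event, the finite corpus has exactly the population threshold. Representativeness forces any two nuisance words to occur together, so it requires at least $\binom L2/\binom S2$ sentences.

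Although (1) is not convex, training reaches the minimizers in Theorem 1.

**Proposition 3 (Gradient flow).** *If $d_E\ge W$ and $\lambda>0$, gradient flow on (1) converges to a global minimizer from Lebesgue-almost every initialization.*

The proof, in Appendix D, adapts a standard argument for matrix factorizations.

### 2.3 Comparison with reported experiments

Wibisono and Wang use $(K,L,S)=(10,20,8)$ and let $p_k$ be the probability of $k$ pairs in a sentence. Table 1 places our thresholds beside their results on clean data.

**Table 1.** Theorem 1 matches all six cross-entropy outcomes at $\ell=3$. The accuracies are from [20, Table 1], with $d_E=100$.

| $(p_0,p_1,p_2)$ | $T$ | Prediction at length $7$ | Reported accuracy |
|---|---|---|---|
| $(0,1,0)$ | $7/6$ | incorrect | 0 |
| $(0,0,1)$ | $7/4$ | incorrect | 0 |
| $(1/2,1/2,0)$ | $14$ | correct | 0.99 |
| $(1/2,0,1/2)$ | $14$ | correct | 1 |
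| $(0,1/2,1/2)$ | $14$ | correct | 1 |
| $(1/3,1/3,1/3)$ | $14$ | correct | 1 |

**Results.** The theorem reproduces the split between fixed and variable pair counts. Those experiments use Adam with early stopping, so their exact cutoffs can differ from ours. In [20, Table 8], the largest tested values of $\ell$ with accuracy above $1/2$ are $0,0,2,8,4,6$. Theorem 1 gives $0,0,6,6,6,6$.

## 3 The squared-loss threshold depends on four statistics

We now turn to the loss $\mathbb E\sum_{y\in s}\|A(s-e_y)-e_y\|^2$ of [20], without weight decay. Sentences may now contain a word without its partner.

Let $\Gamma$ be the group generated by permuting the pairs, swapping the two words of a pair, and permuting $R$. For a $\Gamma$-invariant sentence distribution, let $X=|s\cap P|$ and define
$$q=\frac{\mathbb EX}{S},\qquad \omega=\frac{\operatorname{Var}X}{Sq(1-q)},\qquad \theta=\Pr(d_1\in s\mid c_1\in s),\qquad \xi=\Pr(c_2\in s\mid c_1\in s).$$
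Put $\psi(z)=z/((S-2)z+S-1)$.

**Theorem 4 (ICL under the squared loss).** *Let $K,L\ge S\ge3$ and $d_E\ge W$. Take any $\Gamma$-invariant sentence distribution with $0<q<1$, and set*
$$\sigma=\psi(\theta-2\xi),\qquad \alpha=\frac{\sigma-\psi(-\theta)}2,$$
$$\chi=(1-q)\Big(\frac1{S-1}-\psi(\omega-1)\Big),\qquad u=\frac\chi L+\frac1{2K}\Big(\chi+\sigma-\frac1{S-1}\Big).$$
*If $\theta>\xi$, the minimizer of the squared loss is correct on a prompt with $\ell$ examples if and only if $(2\ell+1)u<\alpha$. If $\theta\le\xi$, it is incorrect for every $\ell\le K-2$.*

The proof is in Appendix E. With the other statistics fixed, a larger dispersion $\omega$ lowers $u$ and allows longer prompts. If $\theta>\xi$ and $u\le0$, every prompt is answered correctly. The one-pair case is as follows.

**Corollary 5 (One pair per sentence).** *For the uniform distribution on $\Omega_1$, the squared-loss minimizer is correct if and only if*
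$$2\ell+1<\frac{KL(S-1)^2}{L(S-2)^2+K(S-2)(2S-3)} .$$

After multiplying numerator and denominator by $S-1$, this is the bound of [20, Theorem 1] without the term $-2(S-2)^4$ in its denominator. That term comes from a sign slip in the evaluation of $q_3$ in [20, Appendix B], where $-(S-2)^4$ should be $+(S-2)^4$. For $(K,L,S)=(10,20,8)$, the threshold is $98/15\approx6.53$ instead of $8.67$. The limit as $L\to\infty$ is unaffected.

**Results.** Table 2 evaluates Theorem 4 at the same values of $K,L,S$. For clean data, $X=2N$, $\theta=1$, and $\xi=\mathbb E[N(N-1)]/((K-1)\mathbb EN)$.

In the corrupted data of [20], each pair has one member replaced by a nuisance word with probability $1/2$. We take the replacements to be independent and the words of a sentence to remain distinct. Then $\mathbb EX=\frac32\mathbb EN$, $\operatorname{Var}X=\frac94\operatorname{Var}N+\frac14\mathbb EN$, $\theta=\frac23$, and $\xi$ is $\frac34$ of its clean value.

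**Table 2.** Theorem 4 agrees with all 60 squared-loss accuracies in [20, Tables 8 and 9] after rounding them to 0 or 1. "Reported" is the largest length in $\{1,5,9,13,17\}$ with accuracy above $1/2$.

| $(p_0,p_1,p_2)$ | Clean threshold | Reported | Corrupted threshold | Reported |
|---|---|---|---|---|
| $(0,1,0)$ | 6.5 | 5 | 3.9 | 1 |
| $(0,0,1)$ | 10 | 9 | 6.2 | 5 |
| $(1/2,1/2,0)$ | 70.7 | 17 | 16.3 | 13 |
| $(1/2,0,1/2)$ | $\infty$ | 17 | 249 | 17 |
| $(0,1/2,1/2)$ | 43.7 | 17 | 10.99 | 9 |
| $(1/3,1/3,1/3)$ | 256 | 17 | 39.8 | 17 |

## 4 Discussion

Co-occurrence suffices for analogy completion under the cross-entropy loss, but the two losses respond to different features of the data. The squared-loss threshold varies with second moments and can be infinite. The cross-entropy threshold, at small weight decay, depends on which pair counts occur and never exceeds $2(S-1)$. Adding any positive proportion of pair-free sentences to a one-pair distribution raises the number of tolerated examples from $0$ to $S-2$.

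## 5 Limitations and future work

The value $\lambda_0$ depends on $\mu$, and we do not estimate it. Theorem 1 does not decide the boundary case $2\ell+1=T$, which cannot occur in parts (b) and (d). We treat broken pairs only under the squared loss, and we do not analyze Adam or early stopping.

With a single relationship, the query already determines the answer. As in Theorem 1 of [20], the threshold therefore measures how many examples the model tolerates. A cross-entropy analysis with several relationships, where the examples must select the task, remains open.

# Supplementary Material

## A Related work

The task, the sentence model, and the squared-loss normal equation come from Wibisono and Wang [20]. Vasudeva et al. [18] study a related recall task for transformers, with a finetuning stage. *Our models are never trained on prompts.*

Word embeddings have often been described through factorizations of co-occurrence statistics [11, 8]. For softmax CBOW, Wibisono and Wang [19] give an approximation based on Taylor expansions. Freyaldenhoven [5] notes that an analogous factorization for contexts of several words remains open. *We find the leading term of the logits exactly, for the sentence model above.*

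The separation of the logits into a bounded part and a diverging, margin-maximizing part appears in Ji and Telgarsky [7] and, for next-token prediction, in Thrampoulidis [17]. Zhao et al. [21] obtain a nuclear-norm version and show that the diverging part depends only on the support of the data. Du, He and Su [4] study symmetry in a related model. In [21, 4], each training context has a free embedding, so scores on new prompts are unspecified. *In CBOW the scores are linear in the context, and their extrapolation determines our threshold.* Lemma 8 follows the regularization-path method of [15, 17, 21].

Representativeness is the interior form of the convex-hull condition used in randomized cubature [6, 14]. The sampling argument of Appendix C is known in that setting and in $\ell_1$ row sampling [3, 14]. The negative-curvature argument of Appendix D follows [1, 22]. We include both for completeness.

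## B Proof of Theorem 1

We first solve a five-parameter problem. We then use it to find every solution of a matrix margin problem, and finally show that the trained models approach those solutions.

### B.1 Invariant matrices

Let $\Pi=I-\mathbf 1\mathbf 1^\top/W$ and $f_i=e_{c_i}-e_{d_i}$. Replacing $A$ by $\Pi A$ preserves all margins and does not increase the nuclear norm $\|A\|_*$. The space $\mathbb R^W$ is the orthogonal sum of

- $E_-=\operatorname{span}\{f_1,\dots,f_K\}$;
- $E_+=\{\sum_i z_i(e_{c_i}+e_{d_i}):\sum_iz_i=0\}$;
- $E_R$, the vectors supported on $R$ with sum zero;
- $E_0=\operatorname{span}\{\mathbf 1_P,\mathbf 1_R\}$.

A matrix commuting with the group $\Gamma$ of Section 3 is constant on the seven orbits of ordered pairs of words. Adding one constant to the columns in $P$ and another to those in $R$ removes two parameters. Hence every such matrix with $\Pi A=A$ can be written $A=\Pi B$, where
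$$(Bx)_w=(\sigma-\alpha)x_w+\alpha x_{\bar w}\quad(w\in P),\qquad (Bx)_r=\beta x_r+u\mathbf 1_P^\top x+v\mathbf 1_R^\top x\quad(r\in R). \tag{2}$$

This matrix acts on $E_-,E_+,E_R$ as the scalars $\sigma-2\alpha,\sigma,\beta$. On $E_0$,
$$A\mathbf 1_P=(2Ku-\sigma)\Pi\mathbf 1_R,\qquad A\mathbf 1_R=(Lv+\beta)\Pi\mathbf 1_R. \tag{3}$$
Since $\|\Pi\mathbf 1_R\|^2=2KL/W$, its nuclear norm is
$$F=K|2\alpha-\sigma|+(K-1)|\sigma|+(L-1)|\beta|+\nu(2Ku-\sigma,\,Lv+\beta).$$

Put $g(n)=nu+(m-n)v$, and consider the constraints
$$\begin{gathered}\beta\le-1,\qquad \alpha\ge1,\qquad \alpha\ge1+g(b-1),\\ g(n)\ge1\ \text{ for } n\in\{a,b\},\qquad g(n)\ge1+\sigma\ \text{ for } n\in\{a,b\}\setminus\{0\}.\end{gathered} \tag{4}$$
Write $\alpha^*,u^*,v^*$ for $\alpha(t^*),u(t^*),v(t^*)$.

**Lemma 6.** *The unique minimizer of $F$ subject to (4) is $(\alpha,\sigma,\beta,u,v)=(\alpha^*,0,-1,u^*,v^*)$. Its value is $F^*=L-1+h(t^*)$.*

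*Proof.* The norm $\nu(p,q)$ increases in $|p|$ and $|q|$, and lies between their minimum and maximum. In particular, for $p_0,q_0,\epsilon\ge0$,
$$p\ge p_0-\epsilon\ \text{ and }\ q\ge q_0\quad\Longrightarrow\quad \nu(p,q)\ge\nu(p_0,q_0)-\epsilon. \tag{5}$$
For $t\in[0,1]$, the point $(\alpha(t),0,-1,u(t),v(t))$ has $g(n)=1+t(n-a)$. It is feasible, with value $L-1+h(t)$. Since $F$ is coercive, a minimizer exists. Fix one.

If $\beta<-1$, raising it to $-1$ saves at least $(L-2)|\beta+1|$. If $\sigma<0$, raising it to $0$ preserves (4) and saves at least $(2K-2)|\sigma|$. Thus $\beta=-1$ and $\sigma\ge0$, and
$$F\ge L-1+2K\alpha-\sigma+\nu(2Ku-\sigma,\,Lv-1), \tag{6}$$
with equality if $\sigma=0$.

*Case $a=0$.* Let $\delta_0=g(0)-1\ge0$ and $\delta_1=g(b)-1\ge\sigma$. Then
$$v=\frac{1+\delta_0}m,\qquad u=v+\frac{\delta_1-\delta_0}b,\qquad \alpha\ge2+\frac{\delta_0}b+\frac{\delta_1}2 .$$
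As $2K>b$ and $L>m$,
$$2Ku-\sigma\ge\frac{2K}m-2K\delta_0\Big(\frac1b-\frac1m\Big),\qquad Lv-1\ge\frac Lm-1>0 .$$
Now (5) and (6) give
$$F\ge L-1+h(0)+2K\delta_0/m+(K-1)\delta_1.$$
So $\delta_0=\delta_1=\sigma=0$, and then $\alpha=2$. The minimizer is the point with $t=0$, and $t^*=0$.

*Case $a\ge2$.* Let $\tau=\min\{g(a),g(b)\}\ge1+\sigma$. We first show that $\tau=1$. The point
$$\tilde\alpha=1+(\alpha-1)/\tau,\qquad \tilde\sigma=0,\qquad\tilde\beta=-1,\qquad(\tilde u,\tilde v)=(u,v)/\tau$$
is feasible, with $\tilde g=g/\tau$. Its value is $\tilde F=L-1+2K+\Phi$, where
$$\Phi=2K(\tilde\alpha-1)+\nu(2K\tilde u,L\tilde v-1).$$
We have
$$(2Ku-\sigma,\,Lv-1)=\tau(2K\tilde u,\,L\tilde v-1)+(-\sigma,\,\tau-1),\qquad 0\le\sigma\le\tau-1.$$
The triangle inequality and (6) give $F-\tilde F\ge(\tau-1)(\Phi-2)$.

It remains to check that $\Phi>2$. If $\tilde g(b-1)\ge1/2$, then $\Phi\ge K>2$. This covers $a<b$, since then $\tilde g(b-1)\ge1$.

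Otherwise $a=b$, $\tilde g(a)=1$, and $\tilde g$ has slope $t>1/2$. Then $\tilde u=u(t)$ and $\tilde v=v(t)$, so $2K\tilde u>2$ and $1-L\tilde v=1+L(at-1)/m>2t$. Therefore
$$\Phi>2K\max\{1-t,0\}+2\min\{1,t\}\ge2 .$$
We conclude that $\tau=1$ and $\sigma=0$.

Now let $t=u-v$ be the slope of $g$. If $t<0$, then $g(b)=1$, and
$$u=\frac{1-|t|(m-b)}m,\qquad v=\frac{1+|t|b}m,\qquad\alpha\ge2+|t| .$$
By (5), $F\ge L-1+h(0)+2K|t|b/m$, contradicting minimality.

So $t\ge0$ and $g(a)=1$. It follows that $(u,v)=(u(t),v(t))$ and $\alpha=\max\{1,\alpha(t)\}$. For $t\ge1$ this value of $\alpha$ is nondecreasing, while $|2Ku(t)|$ and $|Lv(t)-1|$ strictly increase. Thus $t\le1$, and $t$ minimizes $h$ on $[0,1]$.

Finally, the line $t\mapsto(2Ku(t),Lv(t)-1)$ is nonconstant and misses the origin. Indeed, $u=0$ and $v=1/L$ would give $g(a)=(m-a)/L<1$. Hence $h$ is strictly convex, which proves uniqueness. ∎

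### B.2 The margin problem

Call $w$ *valid* for $(s,y)$ if $w=y$, or if $y\in R$ and $w\in R\setminus s$. Consider
$$\text{minimize }\|A\|_*\quad\text{subject to}\quad \Delta_A(s,y,w)\ge\begin{cases}0&w\text{ valid},\\1&\text{otherwise},\end{cases} \tag{7}$$
where $s\in\operatorname{supp}\mu$, $y\in s$, and $w$ is any word.

We use two consequences of representativeness.

- **(R1)** If a polynomial $\varphi$ of degree at most two is nonnegative on $\mathcal D_N$, its mean on $\Omega_N$ is nonnegative. The mean is zero only if $\varphi$ vanishes on $\Omega_N$. To see this, apply the definition to $\varphi$ minus its mean.
- **(R2)** Two words that occur together in a sentence of $\Omega_N$ also occur together in a sentence of $\mathcal D_N$. Otherwise $-s_ws_{w'}$ would contradict (R1).

For $s\in\Omega_N$, consider the following families of constraints, ignoring any that are empty.

| Family | Masked word $y$ | Competitor $w$ | Margin of (2) | Lower bound |
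|---|---|---|---|---|
| 0 | $s\cap R$ | $R\setminus s$ | $0$ | 0 |
| 1 | $s\cap R$ | $(s\cap R)\setminus\{y\}$ | $-\beta$ | 1 |
| 2 | $s\cap R$ | $P\setminus s$ | $g(2N)$ | 1 |
| 3 | $s\cap R$ | $s\cap P$ | $g(2N)-\sigma$ | 1 |
| 4 | $s\cap P$ | $R\setminus s$ | $\alpha-g(2N-1)$ | 1 |
| 5 | $s\cap P$ | $P\setminus s$ | $\alpha$ | 1 |

For any matrix $A$ and sets $Y\subseteq s$ and $Y'$,
$$\sum_{y\in Y}\sum_{w\in Y'}\Delta_A(s,y,w)=|Y'|\Big(\mathbf 1_Y^\top As-\sum_{y\in Y}A_{yy}\Big)-|Y|\,\mathbf 1_{Y'}^\top As+\mathbf 1_{Y'}^\top A\mathbf 1_Y .$$
In each family, the indicator vectors are affine in $s$ and the set sizes are constant on $\Omega_N$. In family 1 we may include the terms $w=y$, which vanish.

Let $\bar A$ be the average of $A$ under conjugation by $\Gamma$. Since $\Gamma$ preserves $\Omega_N$ and the families, we obtain:

- **(R3)** The average margin of $A$ within a family is a polynomial in $s$ of degree at most two. Its mean on $\Omega_N$ is the tabulated margin of $\Pi\bar A$.

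Let $\mathcal Q$ be the set of symmetric positive semidefinite $K\times K$ matrices with $Q_{ii}=\alpha^*$ and $|Q_{ij}|\le\alpha^*-1$ for $i\ne j$. Define
$$A_Q=\Pi B_Q,\qquad B_Q=-\sum_{i,j}Q_{ij}f_if_j^\top-\operatorname{diag}(\mathbf 1_R)+\mathbf 1_R(u^*\mathbf 1_P+v^*\mathbf 1_R)^\top .$$
The matrix of Lemma 6 is $A^*=A_{\alpha^*I}$.

**Lemma 7.** *The solutions of (7) are exactly the matrices $A_Q$ with $Q\in\mathcal Q$. All their margins over valid words are zero.*

*Proof.* Here $g(n)=1+t^*(n-a)$.

*Step 1: feasibility.* We compute scores with $B_Q$ on a sentence in $\Omega_N$. If a nuisance word is masked, all pair words score $0$. Nuisance words outside the context score $g(2N)\ge1$, and those inside score one less.

If a pair word is masked, it scores $\alpha^*$ and all other pair words score at most $\alpha^*-1$. Nuisance words score at most $g(2N-1)\le g(b-1)=\alpha^*-1$.

So $A_Q$ is feasible, with zero valid margins. It differs from $A^*$ only in its block on $E_-$, whose nuclear norm is $2\operatorname{tr}Q=2K\alpha^*$. Hence $\|A_Q\|_*=F^*$.

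*Step 2: the optimal value.* Let $A$ solve (7). By (R1) and (R3), the parameters of $\Pi\bar A$ satisfy (4). Also $\|\Pi\bar A\|_*\le\|A\|_*\le F^*$. Lemma 6 gives $\Pi\bar A=A^*$ and $\|A\|_*=F^*$. In particular, each $A_Q$ is a solution.

*Step 3: singular vectors.* Let $Z$ be the polar factor of $A^*$, obtained by replacing its nonzero singular values by one. It commutes with $\Gamma$, preserves the four subspaces, equals $-I$ on $E_-$, and satisfies $\Pi Z=Z$. Thus
$$\langle Z,A\rangle=\langle Z,\Pi\bar A\rangle=F^*=\|A\|_* .$$
Take a singular value decomposition $A=\sum_k\varsigma_kp_kq_k^\top$ with all $\varsigma_k>0$. The equality forces $p_k^\top Zq_k=1$, so $Zq_k=p_k$ and $Z^\top p_k=q_k$.

It follows that $M=Z^\top A$ is symmetric positive semidefinite, that $A=ZM$, and that $A$ vanishes on $\ker Z=\ker A^*$. In particular, $\Pi A=A$.

*Step 4: $H=A-A^*$ vanishes on $E_-^\perp$.* For $N=a/2$, the margins of $A^*$ in families 0–3 equal their lower bounds. By (R3), the average slack of $A$ in each of these families has mean zero. By (R1), every individual slack on $\mathcal D_{a/2}$ is then zero.

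These families cover all competitors of a masked nuisance word. So $H(s-e_y)$ is a constant vector, and $\Pi H=H$ gives
$$H(s-e_y)=0\qquad\text{for } s\in\mathcal D_{a/2},\ y\in s\cap R. \tag{8}$$
By (R2), any two nuisance words $y,y'$ lie in a common such sentence. Subtracting gives $H(e_y-e_{y'})=0$, so $H$ vanishes on $E_R$. It also vanishes on $E_+\subseteq\ker A^*$.

A context in (8) is orthogonal to $E_-$. Therefore $H$ annihilates its projection onto $E_0$, which is
$$z=\frac a{2K}\mathbf 1_P+\frac{m-a}L\mathbf 1_R .$$
By (3), $A^*z=(1-(m-a)/L)\Pi\mathbf 1_R\ne0$. Since $A^*$ has rank one on $E_0$, that space is spanned by $z$ and a vector of $\ker A^*$. So $H$ vanishes on $E_0$ too.

*Step 5: the block on $E_-$.* By Step 4, the symmetric matrix $M$ preserves $E_-^\perp$, and hence also $E_-$. On $E_-$ we have $A=-M$. Thus $A=\Pi B_Q$ for some symmetric $Q\succeq0$, and $\|A\|_*=F^*$ gives $\operatorname{tr}Q=K\alpha^*$.

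By (R2), each pair $(c_j,d_j)$ occurs in a sentence of $\mathcal D_{b/2}$. Mask $d_j$ there. The words $d_i$ and $c_i$ score $Q_{ij}$ and $-Q_{ij}$, and an absent nuisance word scores $\alpha^*-1$. Feasibility gives $Q_{jj}\ge\alpha^*$, and the trace forces equality for every $j$. Feasibility then gives $|Q_{ij}|\le\alpha^*-1$ for $i\ne j$. ∎

### B.3 Small weight decay

**Lemma 8.** *Let $d_E$ be as in Theorem 1, and put $\epsilon=m\lambda$ and $\rho=\log(1/\epsilon)$. For any choice of global minimizers of (1), with matrices $A_\lambda$, the distance from $A_\lambda/\rho$ to $\{A_Q:Q\in\mathcal Q\}$ tends to zero as $\lambda\to0$.*

*Proof.* Let $\mathcal L_0\le\mathcal L$ be the loss obtained by summing only over valid $w$ in (1). Each logarithm in $\mathcal L_0$ is nonnegative, because $w=y$ is valid.

*The loss $\mathcal L_0$ attains its minimum.* As $A$ varies, the vectors of valid training margins form a linear space. If such a vector is nonnegative, then (R1) and (R3) for family 0 show that it is zero. By compactness, there is $c>0$ such that every vector $z$ in this space has a coordinate at most $-c\|z\|$.

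Thus $\mathcal L_0$ is coercive as a function of the valid margins. It attains its minimum $\mathcal L_0^*$ at some $A_0$. Valid margins involve only the rows in $R$, so we take the other rows of $A_0$ to be zero.

*Some $Q\in\mathcal Q$ has rank at most $d_E-L$.* If $d_E\ge K+L$, take $Q=\alpha^*I$. Otherwise $|\mathcal N|\ge2$, so $\alpha^*\ge2$, and $k=d_E-L\ge16\log K$.

Draw $K$ independent uniform vectors from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, the probability that two of them have inner product exceeding $1/2$ in absolute value is at most $K(K-1)e^{-k/8}<1$. Choose vectors for which this does not occur, and let $Q$ be $\alpha^*$ times their Gram matrix.

*Comparison.* The matrix $A'=\Pi A_0+\rho A_Q$ has rank at most $L+\operatorname{rank}Q\le d_E$. By Lemma 7, $\mathcal L(A')\le\mathcal L_0^*+O(e^{-\rho})$.

For a matrix $A$ of rank at most $d_E$, the minimum of $\frac12(\|U\|_F^2+\|V\|_F^2)$ over $U^\top V=mA$ equals $m\|A\|_*$ [16]. Comparing $A_\lambda$ with $A'$ therefore gives
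$$\big[\mathcal L(A_\lambda)-\mathcal L_0(A_\lambda)\big]+\big[\mathcal L_0(A_\lambda)-\mathcal L_0^*\big]+\epsilon\|A_\lambda\|_*\le\epsilon\big(\rho F^*+O(1)\big).$$
All three terms on the left are nonnegative. The third gives $\|A_\lambda/\rho\|_*\le F^*+o(1)$. The second shows that the valid margins stay bounded. The first equals
$$\sum_s\mu(s)\sum_{y\in s}\log\left(1+\frac{\sum_{w\text{ invalid}}e^{-\Delta_{A_\lambda}(s,y,w)}}{\sum_{w\text{ valid}}e^{-\Delta_{A_\lambda}(s,y,w)}}\right).$$
Its denominators are bounded, so each exponential in a numerator is $O(\epsilon\rho)$. Every invalid training margin is thus at least $\rho-\log\rho-O(1)$.

Hence $A_\lambda/\rho$ is bounded and all its limit points solve (7). Lemma 7 completes the proof. ∎

### B.4 Evaluating the prompt

Let $x$ be a prompt with query $c_j$. Then $f_j^\top x=1$, and $f_i^\top x=0$ for $i\ne j$. For every $Q\in\mathcal Q$, the coordinates of $B_Qx$ are

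- $\alpha^*$ for the answer $d_j$;
- at most $\alpha^*-1$ for every other pair word;
- $(2\ell+1)u^*$ for every nuisance word.

When $2\ell+1\ne T$, the relevant gaps are bounded away from zero uniformly in $Q$. There are finitely many prompts, so Lemma 8 proves the two main assertions.

For (a), the ratio $\alpha(t)/u(t)$ strictly decreases, because $b-a-1<2(m-a)$. Its value at zero is $2m$. If $a=0$, then $T=2m$. If $a\ge2$, then $u^*<1\le\alpha^*$, so $T>1$.

For (b) and (c), the hypothesis reads $La\le2KS$. Also $(m-a)^2+Sa\le m^2$, since $a\le S-2$. The second term of $h$ therefore has squared Lipschitz constant at most
$$\frac{4K^2L(m-a)^2+2KL^2a^2}{m^2W}\le\frac{4K^2L\big((m-a)^2+Sa\big)}{m^2W}<4K^2 .$$
The first term has slope $2K(b-a-1)$. If $|\mathcal N|\ge2$, this slope is at least $2K$, so $t^*=0$ and $T=2m$. If $\mathcal N=\{N\}$, it equals $-2K$, so $t^*=1$ and $T=m/(S-2N)$.

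For (d), we have $a=b=2$, $u(1/2)=1/2$, and $v(1/2)=0$. Using $\nu(K,-1)\ge K\sqrt{L/W}$,
$$h'(1/2)=-2K+\frac{2KL\,(K(m-2)+2)}{mW\,\nu(K,-1)}\le-2K+2K\sqrt{L/W}<0 .$$
Thus $t^*>1/2$ and $T<\alpha(1/2)/u(1/2)=3$. ∎

## C Proof of Proposition 2

Fix $N\in\mathcal N$, and let $\mathbb E_s$ denote the uniform mean on $\Omega_N$. Let $\mathcal F$ be the space of mean-zero functions on $\Omega_N$ given by polynomials of degree at most two. Since $\sum_ws_w=S$, all such polynomials are spanned on $\Omega_N$ by the products $s_ws_{w'}$ with $w\ne w'$. So $\dim\mathcal F\le D:=W^2/2$.

Take an orthonormal basis $(\varphi_j)$ of $\mathcal F$, and put $\kappa(s,s')=\sum_j\varphi_j(s)\varphi_j(s')$. The group $\Gamma$ preserves $\mathcal F$ and is transitive on $\Omega_N$, so $\kappa(s,s)=\dim\mathcal F$. Consequently
$$|\kappa(s,s')|\le D,\qquad \mathbb E_s\kappa(s,s')^2\le D,\qquad \varphi(s')=\mathbb E_s[\kappa(s,s')\varphi(s)]\quad(\varphi\in\mathcal F).$$

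Set $\Lambda=S\log W\ge\log(2|\Omega_N|)$ and $n_0=\lceil256D\Lambda\rceil$. Draw $s^1,\dots,s^{n_0}$ independently and uniformly from $\Omega_N$. With $\varphi^-=\max\{-\varphi,0\}$, define
$$\Xi=\sup_{\varphi\in\mathcal F,\ \mathbb E_s|\varphi|\le1}\Big(\mathbb E_s\varphi^--\frac1{n_0}\sum_i\varphi^-(s^i)\Big)\ge0 .$$
Suppose a nonzero $\varphi\in\mathcal F$ is nonnegative on the sample. Normalizing to $\mathbb E_s|\varphi|=1$ gives $\mathbb E_s\varphi^-=1/2$, so $\Xi\ge1/2$.

Let $\varepsilon_i$ be independent uniform signs. We use symmetrization and the contraction principle [9], which says that composing a function class with a 1-Lipschitz map does not increase its expected Rademacher supremum. Together with the reproducing identity, these give
$$\mathbb E\,\Xi\le\frac2{n_0}\mathbb E\sup_\varphi\sum_i\varepsilon_i\varphi(s^i)\le\frac2{n_0}\mathbb E\max_{s\in\Omega_N}\Big|\sum_i\varepsilon_i\kappa(s,s^i)\Big| .$$
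For $0<\gamma\le1/D$, we have $\mathbb E e^{\gamma\varepsilon_i\kappa(s,s^i)}\le1+\gamma^2D$. The expected maximum is therefore at most $\Lambda/\gamma+n_0\gamma D$. Taking $\gamma=\sqrt{\Lambda/(n_0D)}$ gives $\mathbb E\,\Xi\le4\sqrt{D\Lambda/n_0}\le1/4$.

By Markov's inequality, $n_0$ uniform sentences have the required property with probability at least $1/2$. Adding sentences preserves the property.

Finally, $\mu_0$ is a mixture with weight $\eta$ on the uniform distribution on $\Omega_N$. Let $j=\lceil\log_2(S/\delta)\rceil$. By Chernoff's bound, at least $jn_0$ draws come from that component, except with probability $e^{-\eta n/8}\le2^{-j}$. Splitting these draws into $j$ blocks bounds the total failure probability for $N$ by $2\cdot2^{-j}\le2\delta/S$. A union bound over $|\mathcal N|\le S/2$ values finishes the proof. ∎

## D Proof of Proposition 3

At a critical point of (1), put $G=\nabla\mathcal L(A)/m$. Then
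$$VG^\top+\lambda U=0,\qquad UG+\lambda V=0 .$$
Shift invariance of the softmax gives $G^\top\mathbf 1=0$, so $U\mathbf 1=0$ and $\operatorname{rank}U<d_E$. Choose a unit vector $z$ with $U^\top z=0$. The second equation gives $V^\top z=0$.

Suppose $\|G\|_{\rm op}>\lambda$, and choose unit vectors $p,q$ with $p^\top Gq<-\lambda$. Moving to $(U+\epsilon zp^\top,V+\epsilon zq^\top)$ changes the objective by $\epsilon^2(p^\top Gq+\lambda)+O(\epsilon^4)$. So the Hessian has a negative eigenvalue.

Suppose instead that $\|G\|_{\rm op}\le\lambda$. By convexity of $\mathcal L$, the objective at any $(U',V')$ is at least
$$\mathcal L(A)+\langle G,U'^\top V'-U^\top V\rangle+\lambda\|U'^\top V'\|_*\ge\mathcal L(A)-\langle G,U^\top V\rangle .$$
The critical-point equations give $-\langle G,U^\top V\rangle=\lambda\|U\|_F^2=\lambda\|V\|_F^2$. The right side is thus the objective at $(U,V)$, which is a global minimizer.

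The objective is coercive and real analytic. Its gradient-flow trajectories are bounded, and bounded trajectories of an analytic gradient flow converge to critical points [12].

By [10, Theorem 2], for a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set. Apply this to the time-one map of the flow. Its derivative is invertible, and at a critical point it equals the exponential of minus the Hessian. Almost every trajectory therefore converges to a global minimizer. ∎

## E Proofs of Theorem 4 and Corollary 5

Let $G=\mathbb E[ss^\top]$ and $D=\operatorname{diag}(\mathbb Es)\succ0$. As in [20, Appendix B], the normal equation is
$$A\big((S-2)G+D\big)=G-D .$$
The matrix in parentheses is positive definite, so the minimizer $A$ is unique.

Put $J=(G-D)D^{-1}$. Its diagonal is zero, and its other entries are $J_{ww'}=\Pr(w\in s\mid w'\in s)$. It is similar to $D^{-1/2}GD^{-1/2}-I$, so it is diagonalizable with eigenvalues in $[-1,\infty)$. The normal equation becomes
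$$A=J\big((S-2)J+(S-1)I\big)^{-1}=\psi(J).$$
On $[-1,\infty)$, the function $\psi$ is strictly increasing and strictly concave.

By symmetry, $J$ acts as $-\theta$ on $E_-$ and as $\theta-2\xi$ on $E_+$. To treat $E_0$, let $\pi_P=\mathbf 1_P/(2K)$ and $\pi_R=\mathbf 1_R/L$.

Since $G\mathbf 1=SD\mathbf 1$, the vector $\pi=D\mathbf 1/S=q\pi_P+(1-q)\pi_R$ has eigenvalue $S-1$. Since $\mathbf 1^\top J=(S-1)\mathbf 1^\top$, the zero-sum line in $E_0$ is invariant. It is spanned by $\pi_P-\pi_R$, with eigenvalue
$$\mathbf 1_P^\top J(\pi_P-\pi_R)=\frac{\mathbb E[X(X-1)]}{Sq}-\frac{\mathbb E[X(S-X)]}{S(1-q)}=\omega-1 .$$
Using $\pi_P=\pi+(1-q)(\pi_P-\pi_R)$ and $\psi(S-1)=1/(S-1)$, we get
$$A\pi_P=\frac{\pi_P}{S-1}-\chi(\pi_P-\pi_R).$$

For $w\in P$, decompose
$$e_w=\tfrac12(e_w-e_{\bar w})+\big(\tfrac12(e_w+e_{\bar w})-\pi_P\big)+\pi_P .$$
Applying $A$ to the three terms shows that, up to a multiple of $\mathbf 1$,
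$$Ae_w=(\sigma-\alpha)e_w+\alpha e_{\bar w}+u\mathbf 1_R .$$
Up to a common constant, the scores on a prompt are therefore

- $\alpha$ for the answer;
- $\sigma-\alpha$ for the query;
- $\sigma$ for words in the examples;
- $0$ for the remaining pair words;
- $(2\ell+1)u$ for nuisance words.

If $\theta>\xi$, monotonicity gives $\alpha>0$, and strict concavity gives
$$\sigma-\alpha=\tfrac12\big(\psi(\theta-2\xi)+\psi(-\theta)\big)<\psi(-\xi)\le0 .$$
The answer then beats every other pair word. The model is correct exactly when $(2\ell+1)u<\alpha$.

If $\theta\le\xi$, then $\alpha\le0$. For $\ell\le K-2$, some pair is absent from the prompt, and its words score at least as high as the answer. This proves Theorem 4.

For Corollary 5, substitute $q=2/S$, $\omega=0$, $\theta=1$, and $\xi=0$. This gives $\sigma=1/(2S-3)$ and $\chi=(S-2)/(S-1)$, so
$$\alpha=\frac{S-1}{2S-3},\qquad u=\frac{S-2}{L(S-1)}+\frac{(S-2)^2}{K(S-1)(2S-3)} .$$
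The ratio $\alpha/u$ is the stated threshold. ∎
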